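# OPTIMAL NETWORK SIZE FOR LEARNING FROM POINT CLOUDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On point clouds of unrestricted cardinality, PointNet and DeepSets are known to approximate exactly the functions that are uniformly continuous for the Hausdorff and the Wasserstein metric, respectively. We determine how large these networks have to be. For PointNet, the hidden layer after pooling is unnecessary: linear combinations of max neurons are already universal, and on the cube with the maximum norm they have optimal size, including the constant in the exponent. For DeepSets, the optimal size is the packing number of Wasserstein space, up to polynomial factors and a constant rescaling of the accuracy. In particular, with standard activations both architectures have worst-case error $\Theta((\log W)^{-1/d})$ with $W$ weights on Lipschitz functions of clouds in $[0,1]^d$. The DeepSets lower bound holds for every continuous activation, whereas a special activation reduces PointNet to polynomial size.

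## 1 INTRODUCTION

*PointNet* (Qi et al., 2017) and *Deep Sets* (Zaheer et al., 2017) compute features of each point of a cloud, pool them, and pass the result to a second network. The paper *Limitations for Learning from Point Clouds* (LLPC below; see also Bueno & Hylton, 2021) describes what they can approximate when the number of points is unbounded. Its Point-Cloud-UAT (Theorem 3.4 there) uses one non-polynomial hidden layer before pooling and one after. The uniform closure consists of the Hausdorff-uniformly continuous functions for max pooling, and of the Wasserstein-uniformly continuous functions for mean pooling.

That theorem rests on Stone–Weierstrass and gives no bound on network size. We replace it by matching upper and lower bounds. For 1-Lipschitz targets, accuracy $\epsilon$, and clouds in a compact set $\Omega\subseteq\mathbb R^d$, our results are as follows.

1) PointNet has the same closure with no hidden layer after pooling. If $n$ open $\epsilon$-balls cover $\Omega$, a linear combination of $2^n-1$ max neurons suffices (Theorem 3.2). On the unit cube with the maximum norm, the optimal size is $2^{(1+o(1))(2\epsilon)^{-d}}$, with or without a ReLU layer (Theorem 4.1).

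2) Let $M$ be the packing number of the Wasserstein space over $\Omega$. For every Lipschitz non-affine activation, the optimal size of DeepSets satisfies
$$\epsilon^{C}M(8\epsilon)\le s_{DS}(\epsilon)\le\epsilon^{-C}M(\epsilon/90)$$
(Theorems 3.3 and 4.2). The lower bound holds for all continuous activations and arbitrary real weights. A single target is exponentially hard at every small $\epsilon$.

3) On the cube, the best activation brings PointNet down to size $O(\epsilon^{-2d})$. DeepSets with the best activation needs size $\min\{k,\exp(\epsilon^{-d})\}^{\Theta(1)}$ on clouds of at most $k$ points, for $k\ge\epsilon^{-5d}$ (Theorems 4.4 and 4.6).

The closest quantitative work is Siegel et al. (2026), who obtain about $\epsilon^{-kd/2}$ parameters for deep ReLU DeepSets at a fixed cardinality $k$. Bounds on latent dimension (Wagstaff et al., 2022; Syed et al., 2026) and the separation for analytic activations of Zweig & Bruna (2022) also fix the cardinality. For unbounded cardinality, Yao et al. (2026) prove qualitative universality, and Levin & Chandrasekaran (2026) bound the error of passing to subsamples. In operator learning, exponential lower bounds are known for ReLU networks (Lanthaler & Stuart, 2023) and for the number of stored bits (Lanthaler, 2024). Neither covers arbitrary activations with exact real weights.

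Our PointNet construction is the Choquet integral, or Lovász extension, of a set function (Choquet, 1954; Lovász, 1983). The DeepSets construction combines the Fourier sampling method of Barron (1993) with a volume estimate in the Wasserstein norm. For the lower bound we adapt the strategy of Maiorov (1999), who reduced ridge functions on a Euclidean ball to finitely many parameters and counted sign patterns. Here the reduction comes from random reweightings of a cloud and divided differences.

## 2 PRELIMINARIES

### 2.1 The Architectures and Their Size

Fix a norm $|\cdot|$ on $\mathbb R^d$ and a compact set $\Omega\subseteq\mathbb R^d$ of diameter $D>0$ without isolated points. A *cloud* is a nonempty finite subset of $\Omega$. Let $\mathcal K(\Omega)$ be the nonempty compact subsets, with the Hausdorff metric $d_H$. Let $\mathcal P(\Omega)$ be the Borel probability measures, with
$$d_W(\mu,\nu)=\sup\{\mu(f)-\nu(f): f\text{ is 1-Lipschitz}\},\qquad \mu(f)=\int f\,d\mu .$$
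Both spaces are compact. Clouds are dense in the first, and their uniform measures are dense in the second. To see the latter, approximate by atoms of rational mass and split each atom into nearby points. This step is our reason for excluding isolated points, and Theorems 3.2 and 3.3 do not need it.

For continuous $f$, the functions $\mathrm{Max}_f(K)=\max_Kf$ and $\mu\mapsto\mu(f)$ are continuous. Networks and uniformly continuous targets therefore extend to the compact spaces, with the same uniform error. We also use freely that a real Lipschitz function on a subset of a metric space extends with the same constant.

Let $\mathcal N^\sigma$ be the span of the functions $\sigma(w\cdot x+b)$. Throughout, $\sigma$ is continuous and not a polynomial, so $\mathcal N^\sigma$ is dense in $\mathcal C(\Omega)$ (Leshno et al., 1993). For continuous $\tau$, the networks of LLPC are
$$G_{PN}(K)=c_0+\sum_ic_i\,\tau\Big(b_i+\sum_ja_{ij}\mathrm{Max}_{f_{ij}}(K)\Big),\qquad G_{DS}(\mu)=c_0+\sum_ic_i\,\tau\big(b_i+\mu(f_i)\big),$$
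with features $f_{ij},f_i\in\mathcal N^\sigma$.

The *size* of a network is the number of pooling terms in its formula, which is at most its number of weights. Let $s_{PN}(\epsilon)$ be the least $s\ge1$ such that every function that is 1-Lipschitz for $d_H$ is within $\epsilon$, on all clouds, of a PointNet of size at most $s$. Define $s_{DS}(\epsilon)$ in the same way with $d_W$ and DeepSets. Subtracting a constant, we may assume that targets satisfy $|F|\le D$.

The positive constants $c,C$ may depend on $\Omega$, the norm and the activations, but not on $\epsilon$, the target or the cardinality. We write $a\asymp b$ if $cb\le a\le Cb$ for all small $\epsilon$.

### 2.2 Packing Numbers and Discretization

A set is *$\epsilon$-separated* if its points have mutual distances at least $\epsilon$. Let $N(\epsilon)$ and $M(\epsilon)$ be the largest sizes of such sets in $\Omega$ and in $\mathcal P(\Omega)$, and put $H(\epsilon)=\log M(\epsilon)$. Comparing volumes gives, for $\epsilon\le D$,
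$$N(\epsilon)\le(3D/\epsilon)^d,\qquad N(\epsilon/2)\le5^dN(\epsilon).\tag{1}$$

To *discretize at scale* $\epsilon\le D$, choose an $\epsilon$-separated set $Z\subseteq\Omega$ with $N=N(\epsilon)$ points. The open $\epsilon$-balls around $Z$ cover $\Omega$. Put
$$\varphi_z(x)=\min\{1,(2-|x-z|/\epsilon)_+\},\qquad\psi_z=\frac{\varphi_z}{\sum_{z'}\varphi_{z'}},\qquad\pi\mu=\sum_{z\in Z}\mu(\psi_z)\delta_z .$$
Then $d_W(\mu,\pi\mu)\le2\epsilon$.

Dropping the mass of one point $z_0$ identifies $\mathcal P(Z)$ with the simplex $\Delta=\{v\in\mathbb R^m:v\ge0,\ \sum v_z\le1\}$, where $m=N-1$. On $\Delta$ the metric $d_W$ comes from the norm
$$\|v\|_Z=\sup\Big\{\sum_{z\ne z_0}v_zf(z): f\text{ is 1-Lipschitz on }Z,\ f(z_0)=0\Big\}.$$
Testing with $f(z)=\frac\epsilon2\operatorname{sign}v_z$ gives the left half of
$$\tfrac\epsilon2\|v\|_1\le\|v\|_Z\le D\|v\|_1.\tag{2}$$
Let $B=\{v:\|v\|_Z<\epsilon\}$. Note that the unit ball of $\ell_1^m$ has volume $2^m\operatorname{vol}\Delta$.

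The three lemmas of this section are proved in the appendix. For related entropy estimates see Kloeckner (2012).

**Lemma 2.1.**

(a) *For $t>0$ we have $M(t\epsilon)\ge t^{-m}\operatorname{vol}\Delta/\operatorname{vol}B\ge(4t)^{-m}$.*

(b) *$H(\epsilon/2)\asymp H(\epsilon)$.*

(c) *$H(\epsilon)/\log(1/\epsilon)\to\infty$ as $\epsilon\to0$.*

(d) *If $\Omega$ is connected, then $H(\epsilon)\asymp N(\epsilon)$.*

### 2.3 Tools from Approximation Theory

The first lemma is a form of the ridgelet reconstruction formula (Sonoda & Murata, 2017). The second is Maurey's sampling argument in the uniform norm.

**Lemma 2.2.** *Let $\tau$ be Lipschitz and not affine. For each $T\ge2$ there is a signed measure $\lambda$ on $\mathbb R^2$, of total variation at most $T^C$, such that*
$$\cos t=\int\frac{\tau(wt+b)}{1+|w|+|b|}\,d\lambda(w,b)\qquad(|t|\le T).$$

**Lemma 2.3.** *Let $g$ be a random function on $[0,1]^m$ that is bounded by $\Lambda$ and $\Lambda$-Lipschitz for $\|\cdot\|_\infty$. For $0<\delta\le\Lambda$, some average of $\lceil4m(\Lambda/\delta)^2\log(3\Lambda/\delta)\rceil$ realizations of $g$ is uniformly within $3\delta$ of $\mathbb Eg$.*

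We also use four published results.

**(W)** Any $J$ real polynomials of degree at most $\kappa\ge1$ in $q$ variables take at most $(22\kappa J)^q$ sign vectors in $\{-,0,+\}^J$ (Warren, 1968; Pollack & Roy, 1993).

**(VC)** Suppose a binary classifier with $q$ real parameters is computed by at most $t$ arithmetic operations, comparisons and exponentials. Then its VC dimension is $O(q^2t^2)$ (Anthony & Bartlett, 1999, Theorem 8.14). We call $\tau$ *elementary* if a bounded number of these operations computes it. ReLU, the logistic function, tanh, ELU and SiLU are elementary and Lipschitz.

**(HG)** Let $t_1,\dots,t_r$ be distinct reals, let $\Phi\in\mathcal C^{r-1}(\mathbb R)$, and let $\lambda$ be uniform on the probability simplex with $r$ vertices. The Hermite–Genocchi formula (de Boor, 2005) states that
$$\mathbb E\,\Phi^{(r-1)}\Big(\sum_j\lambda_jt_j\Big)=(r-1)!\sum_j\frac{\Phi(t_j)}{\prod_{j'\ne j}(t_j-t_{j'})}.$$

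**(K)** For $n\ge2$, every continuous function on $[0,1]^n$ has the form $\sum_{i=1}^{2n+1}g_i\big(\sum_{j=1}^nh_{ij}(u_j)\big)$, where the $g_i$ are continuous and the $h_{ij}$ are continuous and increasing (Kolmogorov, 1957).

## 3 MAIN RESULTS

### 3.1 PointNet with a Linear Readout

**Lemma 3.1.** *Let $z_1,\dots,z_n\in\Omega$. Let $\varphi_j:\Omega\to[0,1]$ be continuous and vanish outside the open $\delta$-ball around $z_j$, with $\max_j\varphi_j\equiv1$. For nonempty $T\subseteq[n]$ put $\varphi_T=\max_{j\in T}\varphi_j$. For every bounded $F$ on $\mathcal K(\Omega)$ there are coefficients $|a_T|\le2^n\sup|F|$ such that, for every $K$, the number*
$$LF(K)=\sum_{T\ne\varnothing}a_T\,\mathrm{Max}_{\varphi_T}(K)$$
*is a finite convex combination of values $F(A)$ with $d_H(A,K)<\delta$.*

*Proof.* Put $\gamma(S)=F(\{z_j:j\in S\})$ for nonempty $S\subseteq[n]$, and $\gamma(\varnothing)=0$. Möbius inversion of $U\mapsto\gamma([n]\setminus U)$ gives
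$$\gamma(S)=\sum_Tb_T\mathbf 1[S\cap T=\varnothing],\qquad b_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\gamma([n]\setminus U).$$
Taking $S=\varnothing$ shows that $\sum_Tb_T=0$. Hence $\gamma(S)=\sum_{T\neq\varnothing}a_T\mathbf 1[S\cap T\ne\varnothing]$ with $a_T=-b_T$.

Given $K$, let $u_j=\mathrm{Max}_{\varphi_j}(K)$ and $S_t=\{j:u_j>t\}$ for $0<t<1$. Then
$$\int_0^1\gamma(S_t)\,dt=\sum_{T\ne\varnothing}a_T\max_{j\in T}u_j=LF(K).\tag{3}$$
Every $x\in K$ has $\varphi_j(x)=1$ for some $j$, and then $j\in S_t$ and $|x-z_j|<\delta$. Conversely, if $j\in S_t$, then $\varphi_j$ is positive somewhere on $K$, so $\operatorname{dist}(z_j,K)<\delta$. Since $K$ is compact, $d_H(\{z_j:j\in S_t\},K)<\delta$ for every $t$. ∎

**Theorem 3.2** (Linear-PointNet-UAT).

(a) *The uniform closure of $\operatorname{span}\{\mathrm{Max}_f:f\in\mathcal N^\sigma\}$ is the space of $d_H$-uniformly continuous functions on clouds. PointNets with any nonconstant continuous $\tau$ have the same closure.*

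(b) *Let $\tau$ be Lipschitz and nonconstant, for example the identity. If $n$ open $\epsilon$-balls centered in $\Omega$ cover $\Omega$, then $s_{PN}(\epsilon)\le2^n-1$. In particular, $s_{PN}(\epsilon)<2^{N(\epsilon)}$.*

*Proof.* A finite cover of $\Omega$ by open $\delta$-balls remains a cover when the radius is decreased slightly. So it admits functions $\varphi_j$ as in Lemma 3.1. Moreover, $|\mathrm{Max}_f-\mathrm{Max}_g|\le\sup|f-g|$. We can therefore replace the $\varphi_T$ by elements of $\mathcal N^\sigma$ at arbitrarily small cost.

(a) If $F$ is uniformly continuous, then $LF\to F$ uniformly as $\delta\to0$. Conversely, uniform limits of networks are uniformly continuous. For nonconstant $\tau$, the identity on a compact interval is a uniform limit of elements of $\mathcal N^\tau$. This follows from Leshno et al. if $\tau$ is not a polynomial, and from finite differences if it is. Composing gives the second claim.

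(b) Take $\delta=\epsilon$. For 1-Lipschitz $F$ we have $|LF-F|<\epsilon$ at every point, so $\sup|LF-F|<\epsilon$ by compactness. There is a $b$ at which $\tau'(b)$ exists and is nonzero. As $h\to0$,
$$\frac{\tau(b+h\,LF)-\tau(b)}{h\,\tau'(b)}\longrightarrow LF$$
uniformly, and the left side has $2^n-1$ pooling terms. ∎

Part (a) has no analogue for DeepSets. If $\tau$ is a polynomial, every $G_{DS}$ is a polynomial of degree at most $\deg\tau$ along each segment in $\mathcal P(\Omega)$, and so is every uniform limit.

### 3.2 DeepSets of Optimal Size

**Theorem 3.3.** *If $\tau$ is Lipschitz and not affine, then for $\epsilon\le D/2$,*
$$s_{DS}(\epsilon)\le(D/\epsilon)^C\,M(\epsilon/90).$$

*Proof.* Discretize at scale $\epsilon\le D/2$ and put $Q=ND/\epsilon\ge4$. We construct a network of size at most $Q^CM(\epsilon/10)$ and error at most $9\epsilon$. Replacing $\epsilon$ by $\epsilon/9$ and using (1) then proves the theorem.

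*Step 1: a volume ratio.* Let $U=\Delta+2B$ and $V=\operatorname{vol}U/\operatorname{vol}B$. By (2), $U$ lies in the $\ell_1$ ball of radius 5. Lemma 2.1(a) gives
$$V\le10^m\operatorname{vol}\Delta/\operatorname{vol}B\le M(\epsilon/10).\tag{4}$$
Also $U\subseteq(2D/\epsilon)B$, so $0\le\log V\le2Q$.

*Step 2: smoothing.* Let $F$ be 1-Lipschitz with $|F|\le D$. Extend its restriction to $\Delta$ to $(\mathbb R^m,\|\cdot\|_Z)$, keeping both properties. Put
$$G_0=(F\mathbf 1_U)*\frac{\mathbf 1_B}{\operatorname{vol}B}.$$
Then $|G_0|\le D$ everywhere, and $|G_0(v+y)-F(v)|\le2\epsilon$ for $v\in\Delta$ and $y\in B$. By Cauchy–Schwarz and Plancherel, $G_0(v)=\int A(\xi)e^{i\xi\cdot v}d\xi$ with
$$\|A\|_{L^1}\le\|F\mathbf 1_U\|_{L^2}\,\|\mathbf 1_B/\operatorname{vol}B\|_{L^2}\le D\sqrt V .$$

*Step 3: bounding the frequencies.* Let $R=3Q^2$. The Fejér density $(1-\cos Rt)/(\pi Rt^2)$ has Fourier transform $(1-|\xi|/R)_+$, and it gives mass at most $4Q/(\pi R)$ to $\{|t|>1/Q\}$. Let $G_1$ be the convolution of $G_0$ with the $m$-fold product of this density. By (2), $[-1/Q,1/Q]^m\subseteq B$. Hence, on $\Delta$,
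$$|G_1-F|\le2\epsilon+2D\cdot\frac{4mQ}{\pi R}\le3\epsilon .$$
Since $G_1$ is real, it is an integral of functions $\cos(\xi\cdot v+\theta)$, with $\|\xi\|_\infty\le R$ and $|\theta|\le\pi$, against a measure of mass at most $D\sqrt V$.

*Step 4: sampling neurons.* Apply Lemma 2.2 with $T=mR+\pi$ to each cosine. On $[0,1]^m$ this writes $G_1$ as an integral of the functions
$$v\mapsto\frac{\tau(w(\xi\cdot v+\theta)+b)}{1+|w|+|b|}$$
against a signed measure of total variation at most $D\sqrt V\,Q^C$. These functions are bounded by $CT$ on $[0,1]^m$, and they are $CT$-Lipschitz for $\|\cdot\|_\infty$ on all of $\mathbb R^m$.

After normalizing the measure, Lemma 2.3 applies with $\delta=\epsilon$ and $\Lambda=D\sqrt V\,Q^{C}$ for a larger $C$. We obtain a $\Lambda$-Lipschitz linear combination $G_2$ of $\tau$-neurons with $|G_2-G_1|\le3\epsilon$ on $\Delta$. Since $\log V\le2Q$, it has at most $Q^CV$ terms.

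*Step 5: features.* The function $\mu\mapsto G_2\big((\mu(\psi_z))_{z\ne z_0}\big)$ is within $6\epsilon$ of $F(\pi\mu)$, hence within $8\epsilon$ of $F(\mu)$. Replace each $\psi_z$ by an element of $\mathcal N^\sigma$ within $\epsilon/\Lambda$ of it. This adds at most $\epsilon$ to the error. A linear combination of averages is a single average, so each $\tau$-neuron has one pooling term. Now (4) gives the size bound. ∎

### 3.3 Sharp Point Cloud UAT

Combining these constructions with the lower bounds of Section 4 gives the quantitative form of the theorem of LLPC.

**Theorem 3.4** (Sharp Point-Cloud-UAT). *Let $\tau$ be Lipschitz and not affine.*

(a) *$\log s_{DS}(\epsilon)\asymp H(\epsilon)$.*

(b) *If $\tau$ is elementary, then $\log s_{PN}(\epsilon)\asymp N(\epsilon)$.*

(c) *If $\Omega$ is connected, both orders equal $N(\epsilon)$. If in addition $\sigma$ is Lipschitz, then (a) and (b) also hold for the total number of weights, feature layer included.*

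*In particular, for such $\sigma,\tau$ and $\Omega=[0,1]^d$, the worst-case error of either architecture with $W$ weights has order $(\log W)^{-1/d}$.*

*Proof.* Part (a) follows from Theorems 3.3 and 4.2 and Lemma 2.1(b,c). Part (b) follows from Theorem 3.2, Theorem 4.1 with $p=N(3\epsilon)$, and (1). The first claim of (c) is Lemma 2.1(d). It remains to bound the feature layer.

An $L$-Lipschitz function on $\Omega$ is within $\delta$ of an element of $\mathcal N^\sigma$ with at most $(2+L/\delta)^C$ neurons. Indeed, after subtracting a constant, it extends to a $CL$-Lipschitz periodic function with fixed periods. A Fejér mean of degree $(2+L/\delta)^C$ is within $\delta/2$ of this extension and has coefficients $O(L)$. Apply Lemma 2.2 for $\sigma$ to each of its cosines, and then Lemma 2.3 in dimension $d$.

For PointNet, use Lemma 3.1 with the $\varphi_z$ of Section 2.2. The features $\varphi_T$ are $1/\epsilon$-Lipschitz, and accuracy $\epsilon/(4^ND)$ in each gives total error at most $3\epsilon$. For DeepSets, the $\psi_z$ are $2N/\epsilon$-Lipschitz and are needed to accuracy $\epsilon/\Lambda$. By Lemma 2.1(c,d), both networks have at most $e^{CN(\epsilon)}$ neurons. The same bound, with a larger $C$, holds for their weights. Constant factors in $\epsilon$ are absorbed by (1). ∎

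## 4 LIMITATIONS OF SMALL POINTNETS AND DEEPSETS

All lower bounds in this section allow arbitrary continuous features. We begin with PointNet, where a sign count suffices.

**Theorem 4.1.** *Suppose $\Omega$ contains $p\ge2$ points at mutual distances greater than $2\epsilon$. If $\tau$ is the identity or ReLU, then $s_{PN}(\epsilon)\ge c\,2^p/p^2$. If $\tau$ is elementary, then $s_{PN}(\epsilon)\ge c\,2^{p/8}-p$.*

*Proof.* The $J=2^p-1$ nonempty subsets of these points are $2\epsilon'$-separated for some $\epsilon'>\epsilon$. Every assignment of values $\pm\epsilon'$ to them extends to a 1-Lipschitz function. Networks of size $s=s_{PN}(\epsilon)$ must therefore realize all $2^J$ sign vectors.

On these clouds a feature is specified by its $p$ values, so a network has at most $q=3sp$ real parameters. There are at most $2^s$ ways to group the pooling terms into hidden neurons, and $(p!)^s$ ways to order the points by each feature. Fix these choices. The pre-activations on the $J$ clouds are then at most $sJ$ quadratic polynomials in the parameters. For the identity or ReLU, fixing their signs makes the $J$ outputs cubic polynomials. Two applications of (W) give
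$$2^J\le2^s(p!)^s(66sJ)^{2q}.$$
Thus either $s>J$ or $J\le Csp^2$.

For elementary $\tau$, embed the network in one with $s$ max neurons fully connected to $s$ hidden neurons. It has $O(s^2+sp)$ parameters and operations, so (VC) gives $J\le C(s+p)^8$. ∎

On $[0,1]^d$ with the maximum norm we may take $n=(\lfloor1/(2\epsilon)\rfloor+1)^d$ in Theorem 3.2 and $p=\lceil1/(2\epsilon)\rceil^d$ here. For the identity and for ReLU, this gives
$$\log_2s_{PN}(\epsilon)=(1+o(1))(2\epsilon)^{-d}.$$
When $1/(2\epsilon)$ is not an integer, $n=p$ and the size is determined up to a factor $O(n^2)$.

For DeepSets we can drop all assumptions on the activation. A *ridge sum with $s\ge1$ terms* is a function
$$G(\mu)=\sum_{l=1}^sg_l(\mu(f_l)),\qquad g_l\in\mathcal C(\mathbb R),\quad f_l\in\mathcal C(\Omega).$$
This includes every DeepSets network of size $s$, even if each neuron has its own activation chosen to suit the target.

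**Theorem 4.2.**

(a) *For every $\epsilon\le D$ there is a 1-Lipschitz function on $\mathcal P(\Omega)$ such that any ridge sum within $\epsilon$ of it has at least $c\,\big(\epsilon/(DN(\epsilon))\big)^4M(8\epsilon)$ terms.*

(b) *There is one 1-Lipschitz function $F_*$ such that, for every small $\epsilon$, any ridge sum within $\epsilon$ of $F_*$ has at least $e^{cH(\epsilon)}$ terms.*

Counting signs at finitely many inputs cannot work, because one term can interpolate arbitrary data. We count the signs of local averages instead. The averages use the random weights of the Bayesian bootstrap (Rubin, 1981), and they depend on each $g_l$ through only a few numbers.

**Lemma 4.3.** *Let $\epsilon\le D$, $N=N(\epsilon)$ and $r=\lceil ND^2/\epsilon^2\rceil$. Let $\mu_1,\dots,\mu_J$ be $8\epsilon$-separated. There are signs $y_i\in\{\pm1\}$ with the following property. If $F$ is 1-Lipschitz and $F(\mu_i)=4\epsilon y_i$ for all $i$, then every ridge sum within $\epsilon$ of $F$ has at least $cJ/(Nr)^2$ terms, where $c$ is absolute.*

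*Proof.* Let $Z$ be as in Section 2.2. Move the mass of $\mu_i$ to nearest points of $Z$, and round the masses to multiples of $1/r$, keeping total mass one. This gives a measure $\bar\mu_i=\frac1r\sum_{j=1}^r\delta_{x_{ij}}$, with $x_{ij}\in Z$, such that
$$d_W(\mu_i,\bar\mu_i)\le\epsilon+\frac{DN}{2r}\le\frac{3\epsilon}2 .$$
The $\bar\mu_i$ are distinct, so $\log J\le N\log(r+1)\le Nr$.

Let $\nu_i=\sum_j\lambda_j\delta_{x_{ij}}$, with $\lambda$ uniform on the simplex. If $\bar\mu_i$ has mass $p_z$ at $z$, the mass of $\nu_i$ there has mean $p_z$ and variance $p_z(1-p_z)/(r+1)$. Hence
$$\mathbb E\,d_W(\nu_i,\bar\mu_i)\le\frac D2\sum_z\sqrt{p_z/r}\le\frac D2\sqrt{N/r}\le\frac\epsilon2 .$$
Suppose now that $F$ is 1-Lipschitz with $F(\mu_i)=4\epsilon y_i$, and that a ridge sum $G$ with $s$ terms is within $\epsilon$ of $F$. Then $y_i\,\mathbb EG(\nu_i)\ge4\epsilon-2\epsilon-\epsilon>0$. Explicitly,
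$$y_i\sum_{l=1}^s\mathbb E\,g_l\Big(\sum_j\lambda_jf_l(x_{ij})\Big)>0\qquad(1\le i\le J).\tag{5}$$

Choose distinct numbers $t_{l,z,j}$, for $l\le s$, $z\in Z$ and $j\le r$, with $t_{l,z,j}$ close to $f_l(z)$. By continuity, (5) remains true with $t_{l,x_{ij},j}$ in place of $f_l(x_{ij})$. Let $\Phi_l$ be an $(r-1)$-fold antiderivative of $g_l$, and put $u_{l,z,j}=\Phi_l(t_{l,z,j})$. By (HG), $y_i$ is the sign of
$$\sum_{l=1}^s\sum_{j=1}^r\frac{u_{l,x_{ij},j}}{\prod_{j'\ne j}(t_{l,x_{ij},j}-t_{l,x_{ij'},j'})}.$$
Multiply this by the positive number $\prod_l\prod_{j<j'}(t_{l,x_{ij},j}-t_{l,x_{ij'},j'})^2$. The result is a polynomial $P_i(t,u)$ of degree at most $sr^2$ in $2sNr$ variables. The polynomials $P_i$ depend only on $s$ and the points $x_{ij}$. By (W), at most
$$(22sr^2J)^{2sNr}$$
vectors $y$ arise from ridge sums with $s$ terms. This count includes shorter sums, which can be padded with zeros.

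Let $s_1\ge1$ be the least $s$ for which the count is at least $2^J$. Then some $y$ requires at least $s_1$ terms. Either $s_1>J$, or
$$J\log2\le2s_1Nr\log(22r^2J^2)\le Cs_1(Nr)^2 .$$
Both cases give the claim. ∎

*Proof of Theorem 4.2.* For (a), apply the lemma with $J=M(8\epsilon)$. The values $4\epsilon y_i$ extend to a 1-Lipschitz function, and $Nr\le2(ND/\epsilon)^2$.

For (b), we place different scales in disjoint slabs. Choose $a,b\in\Omega$ with $|a-b|=D$, and let $h(x)=|x-a|$. Consider the scales $\epsilon_j=2^{-j}\le D/80$. By the pigeonhole principle, there is a $32\epsilon_j$-separated set of at least $\frac{\epsilon_j}{2D}M(32\epsilon_j)$ measures with $\mu(h)\in[t_j,t_j+\epsilon_j]$, for some $t_j\in[0,D]$.

Let $\beta_j$ be the probability measure on $\{a,b\}$ with $\beta_j(h)=(2D+80\epsilon_j-t_j)/3$, a number in $[0,D]$. The measures $\frac14\mu+\frac34\beta_j$ form an $8\epsilon_j$-separated set $X_j$, and
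$$20\epsilon_j\le\nu(h)-D/2\le21\epsilon_j\qquad(\nu\in X_j).$$
Since $h$ is 1-Lipschitz, any two distinct measures $\nu\in X_j$ and $\nu'\in X_{j'}$ satisfy $d_W(\nu,\nu')\ge4\epsilon_j+4\epsilon_{j'}$.

Take the signs $y_\nu$ given by Lemma 4.3 for each $X_j$, and put
$$F_*(\mu)=\sum_j\sum_{\nu\in X_j}y_\nu\big(4\epsilon_j-d_W(\mu,\nu)\big)_+ .$$
By the separation just proved, at most one term is nonzero at each $\mu$, and $F_*$ is 1-Lipschitz. It equals $4\epsilon_jy_\nu$ at each $\nu\in X_j$. If $\epsilon_j/2<\epsilon\le\epsilon_j$, the lemma and (1) show that a ridge sum within $\epsilon$ of $F_*$ has at least $c\,\epsilon^CM(64\epsilon)$ terms. Lemma 2.1(b,c) completes the proof. ∎

The averages above are taken over limits of arbitrarily large clouds. On connected domains the obstruction is already present at a fixed cardinality.

**Theorem 4.4.** *Let $\Omega$ be connected and let $\epsilon$ be small. For every $k$, a ridge sum within $\epsilon$ of $F_*$ on all $k$-point clouds has at least*
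$$\min\Big\{\sqrt{k\epsilon/(7D)}-N(\epsilon),\ e^{cN(\epsilon)}\Big\}$$
*terms.*

We have no modulus of continuity for the $g_l$, so we need clouds that reproduce averages exactly. The next lemma combines rounding of Shapley–Folkman type with a fixed point argument. Similar topological arguments are used to construct equal-weight designs (Kane, 2015). Write $\Gamma_q$ for the set of sums of $q$ points of $\Gamma$, with repetition allowed.

**Lemma 4.5.** *Let $\Gamma\subseteq\mathbb R^n$ be nonempty, compact and connected, and let $q\ge7n^2$ be an integer. There is a $v\in\Gamma_q$ such that $v+j\operatorname{conv}\Gamma\subseteq\Gamma_{j+q}$ for every integer $j\ge1$.*

*Proof.* The statement is affinely invariant and trivial for a single point, so assume that $\Gamma$ affinely spans $\mathbb R^n$. Choose coordinates in which a simplex of maximal volume with vertices in $\Gamma$ has vertices $0,e_1,\dots,e_n$. By maximality and Cramer's rule, $\Gamma\subseteq[-1,1]^n$. Since $0\in\Gamma$, the sets $\Gamma_j$ increase with $j$. Let $v=3n\sum_ie_i\in\Gamma_q$.

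By Carathéodory's theorem, any $x\in j\operatorname{conv}\Gamma$ is a combination of $n+1$ points of $\Gamma$ with nonnegative coefficients summing to $j$. Their fractional parts sum to an integer that is at most $n$. So $x=x'+y$, with $x'\in\Gamma_j$ and $\|y\|_\infty\le n$. It suffices to show that $v+y\in\Gamma_q$.

Fix $\delta>0$. By connectedness there are polygonal paths $p_i:[0,1]\to[-1,1]^n$ from $0$ to $e_i$ that stay within $\delta$ of $\Gamma$. With $\{\cdot\}$ denoting the fractional part, put
$$E(t)=\sum_{i=1}^n\big(p_i(\{t_i\})-\{t_i\}e_i\big).$$
This function is continuous on $\mathbb R^n$, and $\|E\|_\infty\le2n$. So $t\mapsto v+y-E(t)$ maps $[0,6n]^n$ to itself, and it has a fixed point $t$ by Brouwer's theorem. Then
$$v+y=\sum_i\big(\lfloor t_i\rfloor e_i+p_i(\{t_i\})\big)$$
lies within $n\delta$ of $\Gamma_{6n^2+n}\subseteq\Gamma_q$. Since $\Gamma_q$ is compact, letting $\delta\to0$ proves the lemma. ∎

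*Proof of Theorem 4.4.* Let $G$ be such a ridge sum, with $s$ terms. Discretize at scale $\epsilon$ and put $q=7(s+N)^2$. We may assume that $\theta=q/k\le\epsilon/D<1$, since otherwise $s$ exceeds the first term of the minimum.

Apply Lemma 4.5 to the image of $\Omega$ under $\mathbf f=(f_1,\dots,f_s,(\psi_z)_{z\in Z})$. We have $v=q\,\beta(\mathbf f)$ for some $\beta\in\mathcal P(\Omega)$. Given $\mu$, put $\mu'=(1-\theta)\mu+\theta\beta$. The lemma with $j=k-q$ gives a measure $\alpha=\frac1k\sum_{i=1}^k\delta_{x_i}$ with $\alpha(\mathbf f)=\mu'(\mathbf f)$. Thus $G(\alpha)=G(\mu')$ and $\pi\alpha=\pi\mu'$, and so
$$d_W(\alpha,\mu)\le4\epsilon+\theta D\le5\epsilon .$$
The measure $\alpha$ is a limit of $k$-point clouds, so $|G(\alpha)-F_*(\alpha)|\le\epsilon$. Hence $\mu\mapsto G(\mu')$ is a ridge sum with $s$ terms that is within $6\epsilon$ of $F_*$ on all of $\mathcal P(\Omega)$. Theorem 4.2(b) and Lemma 2.1(b,d) give $s\ge e^{cN(\epsilon)}$. ∎

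Our last result shows that Theorem 4.4 is sharp up to a constant power, and that Theorem 4.1 needs some hypothesis on $\tau$. It uses Kolmogorov's shifted grids and the device of Maiorov & Pinkus (1999), who store a dense set of functions in one activation.

**Theorem 4.6.** *There is a Lipschitz non-affine activation $\tau_*$ with the following properties for $\epsilon\le D$.*

(a) *$s_{PN}(\epsilon)\le N(\epsilon)(2N(\epsilon)+1)$.*

(b) *On clouds of at most $k$ points, every function that is 1-Lipschitz for $d_W$ is within $\epsilon$ of a DeepSets network of size $\lceil4dkD/\epsilon\rceil$.*

*Consequently, let $\Omega$ be connected, $\epsilon$ small and $k\ge\epsilon^{-5d}$. Then the optimal size $s$ of DeepSets on clouds of at most $k$ points, minimized over all continuous activations, satisfies $\log s\asymp\min\{\log k,N(\epsilon)\}$.*

*Proof.* Let $(\gamma_n)_{n\ge0}$ be dense in the set of 1-Lipschitz maps $[0,1]\to[0,1]$. Put $\tau_*(2n+t)=\gamma_n(t)$ for $t\in[0,1]$, interpolate linearly between these intervals, and extend by a constant to the left of $0$. Every continuous function on a compact interval is a uniform limit of functions $a+a'\tau_*(wt+b)$. It therefore suffices to achieve error below $\epsilon$ with arbitrary continuous outer functions and features.

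(a) Take $n=N(\epsilon)$ in the proof of Theorem 3.2(b). By (3), $LF$ is a continuous function of the $n$ numbers $\mathrm{Max}_{\varphi_j}(K)$. Apply (K), and note that $h_{ij}\circ\mathrm{Max}_{\varphi_j}=\mathrm{Max}_{h_{ij}\circ\varphi_j}$ because $h_{ij}$ is increasing.

(b) Let $r=\lceil4dkD/\epsilon\rceil$, and choose $h>0$ so that cubes of side $h$ have diameter at most $\epsilon/4$. For $1\le i\le r$, remove from $\mathbb R^d$ all points having a coordinate in $h\big(\mathbb Z+(\frac{i-1}r,\frac ir)\big)$. What remains is a union of disjoint closed cubes. Let $f_i\in\mathcal C(\Omega)$ be constant on each of the finitely many cubes that meet $\Omega$, with values linearly independent over $\mathbb Q$.

Consider clouds of at most $k$ points that lie in these cubes. On them, the average of $f_i$ takes finitely many values and determines the fraction of points in each cube. So there is a continuous $g_i$, with $|g_i|\le D$, such that $g_i(\mu(f_i))$ is within $\epsilon/4$ of $F(\mu)$ on these clouds. Any cloud of at most $k$ points meets the removed set for at most $dk$ values of $i$. Hence $\frac1r\sum_ig_i(\mu(f_i))$ has error at most $\epsilon/4+2Ddk/r<\epsilon$.

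For the last claim, (1) gives $\sqrt{k\epsilon/(7D)}-N(\epsilon)\ge k^{1/4}$ in the stated range, and also $r\le k^2$. Combine Theorem 4.4 with (b), Theorem 3.3 and Lemma 2.1. ∎

## 5 CONCLUSIONS AND FUTURE WORK

With standard activations, PointNet and DeepSets need networks of the same exponential order on any connected domain, each for its own class of Lipschitz targets. Their hidden layers play different roles. PointNet is universal without one, yet a special activation shrinks it exponentially. DeepSets needs a non-polynomial hidden layer, and no activation improves the order of the exponent.

Several questions remain. We have not found the leading constant in the exponent for DeepSets, or for PointNet on Euclidean cubes of dimension at least two. Theorem 3.3 assumes a Lipschitz activation, and we do not know how far that can be relaxed. Finally, $F_*$ is obtained by counting, and it would be useful to have an explicit geometric function that is equally hard.

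## A APPENDIX

*Proof of Lemma 2.1.* (a) A maximal $t\epsilon$-separated subset of $\Delta$ has at most $M(t\epsilon)$ points, and the translates of $tB$ around them cover $\Delta$. By (2), $\operatorname{vol}B\le4^m\operatorname{vol}\Delta$.

(b) Cover $\mathcal P(\Omega)$ by $M(\epsilon)$ balls of radius $\epsilon$, and discretize at scale $\epsilon/16$. The map $\pi$ sends an $\epsilon/2$-separated subset of one ball injectively to an $\epsilon/4$-separated subset of a ball of radius $5\epsilon/4$. The latter ball lies in a normed space of dimension less than $N(\epsilon/16)$. Comparing volumes gives
$$M(\epsilon/2)\le11^{N(\epsilon/16)}M(\epsilon).$$
By (a) at scale $8\epsilon$, we have $M(\epsilon)\ge2^{N(8\epsilon)-1}$. With (1) this yields $N(\epsilon/16)\le CH(\epsilon)$, which proves (b).

(c) Applying (a) at a fixed scale $\eta$ shows that $\liminf H(\epsilon)/\log(1/\epsilon)\ge N(\eta)-1$. Since $\Omega$ is infinite, $N(\eta)\to\infty$ as $\eta\to0$.

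(d) The bound $N(\epsilon)\le CH(\epsilon)$ was shown in (b). For the converse, join points of $Z$ at distance less than $2\epsilon$. This graph is connected because $\Omega$ is. Walking around a spanning tree gives a sequence $x_0,\dots,x_\ell$, with $\ell=2m$, that visits all of $Z$ in steps shorter than $2\epsilon$.

Write a probability measure on $Z$ as $\sum_ip_i\delta_{x_i}$, and let $t_i=p_i+\dots+p_\ell$. Its integral of $f$ is
$$f(x_0)+\sum_{i=1}^\ell t_i\big(f(x_i)-f(x_{i-1})\big).$$
Rounding each $t_i$ down to a multiple of $1/\ell$ preserves monotonicity, so it defines a probability measure within $2\epsilon$ of the original. There are $\binom{2\ell}\ell\le16^N$ rounded sequences. Hence $16^N$ closed balls of radius $4\epsilon$ cover $\mathcal P(\Omega)$, and $M(9\epsilon)\le16^{N(\epsilon)}$. Now use (b). ∎

*Proof of Lemma 2.2.* Write $\hat f(\zeta)=\int f(t)e^{-i\zeta t}dt$. The function $\tau$ is a tempered distribution and not a polynomial, so its Fourier transform is not supported at the origin. Choose $\chi\in\mathcal C_c^\infty(\mathbb R\setminus\{0\})$ with $2\pi\int\tau\hat\chi=1$. For a Schwartz function $f$, put
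$$a(w,b)=\int\chi(\zeta)\,|\zeta|\,\hat f(w\zeta)\,e^{-ib\zeta}\,d\zeta .$$
The variable $\zeta$ stays in a compact set away from zero, so $f\mapsto a$ is continuous from the Schwartz space on $\mathbb R$ to the one on $\mathbb R^2$. Fubini's theorem and Fourier inversion give
$$\int a(w,y-wt)\,dw=2\pi f(t)\hat\chi(y).$$
Multiplying by $\tau(y)$ and integrating, we obtain $\iint a(w,b)\tau(wt+b)\,dw\,db=f(t)$.

Take $f(t)=\kappa(t/T)\cos t$, where $\kappa$ is a fixed real smooth function of compact support that equals 1 on $[-1,1]$. Each Schwartz seminorm of $f$ grows at most polynomially in $T$. So $d\lambda=(1+|w|+|b|)\operatorname{Re}a(w,b)\,dw\,db$ has the required properties. ∎

*Proof of Lemma 2.3.* Take a grid in $[0,1]^m$ of mesh at most $\delta/\Lambda$, with at most $(3\Lambda/\delta)^m$ points. By Hoeffding's inequality, an average of $n$ independent copies of $g$ differs from $\mathbb Eg$ by more than $\delta$ at a given point with probability at most $2e^{-n\delta^2/(2\Lambda^2)}$. For the stated $n$, the union bound over the grid is less than one. Passing from a grid point to the rest of its cell changes the average and $\mathbb Eg$ by at most $\delta$ each. ∎
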